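# A Randomized Algorithm with Optimal Dimension-Free Complexity for the Hölder Quasiconvex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a consistent system of $m$ continuous quasiconvex inequalities on $R^n$, accessed one at a time through function values and star-subgradients. Censor and Segal proved that subgradient projections converge when the functions satisfy a Hölder condition, with known constants, at the solutions. We give a randomized algorithm that converges almost surely under the same assumptions. If the Hölder condition, with constant $L$ and degree $\beta$, holds at all points, the algorithm reduces every violation to $\epsilon$ with an expected $O(m\chi^{2/3}+\chi^2)$ evaluations. Here $\chi=R(L/\epsilon)^{1/\beta}\ge1$, and $R$ is the unknown initial distance to the solution set. The earlier methods give $O(m\chi^2)$. In sufficiently high dimension our bound is optimal among randomized methods, up to a factor depending only on $\beta$ and the range of the relaxation parameters. If the Hölder condition holds only at the solutions, then order $m\chi^2$ evaluations are necessary in high dimension.

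## 1 Introduction

Let $f_1,\dots,f_m$ be continuous quasiconvex functions on $R^n$, and suppose that the system $f_i(x)\le0$, $i=1,\dots,m$, has a nonempty solution set $D$. The *quasiconvex feasibility problem* (QFP), which goes back to Goffin, Luo and Ye [9], asks for a point of $D$. We ask how many evaluations of the individual functions are needed to solve it approximately, when the bound may not depend on $n$.

Censor and Segal [5] extended subgradient projections to the QFP. Their main result is convergence under the most violated, almost cyclic and parallel controls, provided that the functions satisfy Hölder conditions at the points of $D$. Later work enlarged the class of functions (Censor and Reem [4], Nimana and Petrot [17]) and supplied complexity bounds and rates for deterministic and stochastic controls (Hu, Li, Yu and Yip [11]). For the related minimization methods see Kiwiel [12] and Konnov [13].

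To compare results, let all functions have Hölder constant $L$ and degree $\beta$, and let $R$ be the distance from the starting point to $D$. We seek $x$ such that
$$\max_{1\le i\le m}f_i(x)\le\epsilon, \tag{1}$$
and we put $\chi:=R(L/\epsilon)^{1/\beta}$, assuming $\chi\ge1$. The most violated constraint method of [5] achieves (1) with $O(m\chi^2)$ evaluations. We know of no better published dimension-free bound for quasiconvex functions.

More is known for *convex* Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [3] proved a lower bound of order $m\chi^{2/3}$ for minimizing their maximum. Asi, Carmon, Jambulapati, Jin and Sidford [1], improving the algorithm of [3], obtained the upper bound $m\chi^{2/3}+\chi^2$ times a polylogarithmic factor. These methods minimize a smoothed maximum of the $f_i$. For quasiconvex $f_i$ that function need not even be quasiconvex.

Our main result, Theorem 10, gives a randomized algorithm that converges almost surely under the assumptions of [5], keeps their free relaxation parameters, and needs neither $R$ nor $\epsilon$ as input. If the Hölder conditions hold at all points, it achieves (1) with an expected
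$$O\big(m\chi^{2/3}+\chi^2\big) \tag{2}$$
evaluations. The implied constant depends only on $\beta$ and the range of the relaxation parameters. Since (2) contains no logarithm, it improves on [1] also in the convex case. Theorem 13 shows that, in high dimension, (2) is optimal, and that $m\chi^2$ is optimal if the Hölder conditions are assumed only at the points of $D$.

The algorithm forms a running average of a Fejér-monotone sequence. Each constraint keeps its own copy of this average and corrects it so that it stays in a level set of that constraint. Constraints whose copies drift away are sampled more often.

Several ingredients are borrowed. The corrections use Haugazeau's projection onto two half-spaces [10], [2] and the ball argument behind Konnov's inequality [13]. Subgradients are evaluated at running averages in Nesterov and Shikhman [16] and Cutkosky [8]. Sampling constraints by multiplicative weights goes back to Clarkson [6]; see also [7] and [3]. Triggering full passes by a coin toss is taken from variance reduction [14]. The lower bounds adapt constructions from [3], [15] and [18].

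Section 2 fixes the assumptions and recalls the theorem of Censor and Segal. Section 3 contains the algorithm and its analysis, and Section 4 the lower bounds.

## 2 Background and Preliminaries

We write $I=\{1,\dots,m\}$ and $f^+=\max\{f,0\}$. The closed Euclidean ball with center $x$ and radius $r$ is $B(x,r)$, and $d(x,C)$ is the distance from $x$ to a set $C$. A function is *quasiconvex* if all its level sets $\{x\mid f(x)\le a\}$ are convex.

**Definition 1 (Hölder condition)** *Let $L>0$ and $\beta\in(0,1]$. A function $f:R^n\to R$ satisfies the Hölder condition with constant $L$ and degree $\beta$ at $z$ if $|f(y)-f(z)|\le L\|y-z\|^\beta$ for all $y\in R^n$.*

**Definition 2 (Fejér monotonicity)** *A sequence $\{x^k\}$ is Fejér-monotone with respect to $D$ if $\{\|x^k-c\|\}$ is nonincreasing for each $c\in D$.*

We refer to the following assumptions. The constants $L_i$ and degrees $\beta_i$ are known.

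- (i) Each $f_i$ is continuous and quasiconvex on $R^n$.
- (ii) $D:=\{x\mid f_i(x)\le0\text{ for all }i\in I\}$ is nonempty.
- (iii) Each $f_i$ satisfies the Hölder condition with constant $L_i$ and degree $\beta_i$ at every point of $D$.
- (iv) These Hölder conditions hold at every point of $R^n$.

The first three are the assumptions of [5]. For $r>0$ define
$$h_i(x):=\big(f_i^+(x)/L_i\big)^{1/\beta_i},\qquad h(x):=\max_{i\in I}h_i(x),\qquad D_i(r):=\{x\mid f_i(x)\le L_ir^{\beta_i}\}.$$
Under (i)–(iii) the sets $D_i(r)$ are closed and convex, and
$$h(x)\le d(x,D),\qquad B(c,r)\subseteq D_i(r)\quad\text{for all }c\in D. \tag{3}$$

### 2.1 Star-subgradients and the oracle

**Definition 3 (Star-subgradient)** *A nonzero vector $t$ is a star-subgradient of $f$ at $y$ if*
$$f(v)<f(y)\ \Longrightarrow\ \langle t,v-y\rangle\le0. \tag{4}$$

For continuous quasiconvex $f$ such a vector exists, because $\{v\mid f(v)<f(y)\}$ is an open convex set that does not contain $y$.

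One evaluation, or *call* of the oracle, takes a pair $(i,y)$. It returns $f_i(y)$ and, if this value is positive, a unit star-subgradient $t_i(y)$. The selections $t_i(\cdot)$ are arbitrary but fixed.

### 2.2 Censor and Segal's result

Throughout, relaxation parameters lie in a nonempty interval $[\varepsilon_1,2-\varepsilon_2]$ with $\varepsilon_1,\varepsilon_2>0$. We put $\gamma:=\varepsilon_1\varepsilon_2\le1$.

**Theorem 4** [5, Theorems 14 and 16] *Assume (i)–(iii). Let $x^{k+1}=x^k-\lambda_kh_{i(k)}(x^k)\,t_{i(k)}(x^k)$, with no move if $f_{i(k)}(x^k)\le0$. Suppose that $i(k)$ always maximizes $f_i(x^k)$, or that every index occurs in each window of some fixed length. Then $\{x^k\}$ converges to a point of $D$.*

Theorem 18 of [5] is the parallel version. The proof of Theorem 4 gives
$$\|x^{k+1}-c\|^2\le\|x^k-c\|^2-\gamma\,h_{i(k)}(x^k)^2\qquad(c\in D). \tag{5}$$
With common $L$ and $\beta$, the most violated constraint control therefore reaches (1) in $O(\chi^2/\gamma)$ iterations of $m$ calls each.

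## 3 A randomized algorithm for the quasiconvex feasibility problem

The basic operation concerns one constraint. It receives a sum $u$ of $s$ vectors whose average lies in $D_i(r)$, and a proposed new term $z$. It modifies $z$ so that the new average again lies in $D_i(r)$.

**Algorithm 5 (Correction)**

**Initialization:** *Given are $r>0$, $i\in I$, $z\in R^n$, an integer $s\ge0$ and $u\in sD_i(r)$ (so $u=0$ if $s=0$). Put $v^0=z$.*

**Iterative step:** *Call the oracle for $f_i$ at $y^j=(u+v^j)/(s+1)$. If $y^j\in D_i(r)$, stop and return $w=v^j$. Otherwise let $v^{j+1}$ be the orthogonal projection of $z$ onto*
$$H_j:=\{v\mid\langle z-v^j,v-v^j\rangle\le0,\ \ \langle t_i(y^j),v-v^j\rangle\le-r\}. \tag{6}$$

**Lemma 6** *Assume (i)–(iii). Algorithm 5 is well defined and stops. Its output satisfies $u+w\in(s+1)D_i(r)$. With $\delta:=\|w-z\|$, it makes at most $\delta^2/r^2$ calls before the final one, and either $\delta=0$ or $\delta\ge r$. Moreover,*
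$$\|z+\lambda(w-z)-c\|^2\le\|z-c\|^2-\gamma\delta^2\quad\text{for all }c\in D,\ \lambda\in[\varepsilon_1,2-\varepsilon_2]. \tag{7}$$

**Proof.** We show by induction that
$$\langle z-v^j,c-v^j\rangle\le0\quad\text{for all }c\in D. \tag{8}$$
This is clear for $j=0$. Suppose that it holds for $j$ and that $y^j\notin D_i(r)$, and write $t=t_i(y^j)$. By (3) and convexity, the point $(u+c+rt)/(s+1)$ lies in $D_i(r)$. Its $f_i$-value is therefore smaller than $f_i(y^j)$, and (4) gives $\langle t,c+rt-v^j\rangle\le0$. Hence $D\subseteq H_j$. So $v^{j+1}$ exists, satisfies (8) by the characterization of projections, and obeys $\|v^{j+1}-z\|\le d(z,D)$.

The two inequalities in (6) yield
$$\|v^{j+1}-z\|^2\ge\|v^j-z\|^2+\|v^{j+1}-v^j\|^2\ge\|v^j-z\|^2+r^2.$$
Thus $jr^2\le\|v^j-z\|^2\le d(z,D)^2$. Together with the stopping rule, this proves all assertions except (7). Finally, (8) for $w$ says that $\langle w-z,z-c\rangle\le-\delta^2$. The left-hand side of (7) is therefore at most $\|z-c\|^2-\lambda(2-\lambda)\delta^2$. ■

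The next algorithm works with a fixed tolerance $r$. It stores a sum $u^0$ of selected iterates and a corrected sum $u^i$ for each constraint. The number $a_i$ records the total correction of $u^i$.

**Algorithm 7 (Fixed tolerance)**

**Initialization:** *Given are $x\in R^n$ and $r>0$. Put $z=x$ and $T=1$, and start a trial. At the start of every trial set*
$$N=m+T^2,\qquad s=0,\qquad u^0=u^1=\dots=u^m=0,\qquad a_1=\dots=a_m=0.$$

**Iterative step:** *Let $w^i$ denote the output of Algorithm 5 for the current data $(r,i,z,s,u^i)$, and let $\delta_i=\|w^i-z\|$. Perform one of the following, as chosen by the control.*

- *Sequential step with index $i$. Compute only $w^i$, and replace $z$ by $z+\lambda(w^i-z)$.*
- *Parallel step. Compute $w^1,\dots,w^m$. If $\max_i\delta_i>Tr$, the step is rejected: replace $z$ by $z+\lambda(w^i-z)$ for an index with largest $\delta_i$. Otherwise the step is accepted: keep $z$ and update*
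$$s\leftarrow s+1,\quad u^0\leftarrow u^0+z,\quad u^i\leftarrow u^i+w^i,\quad a_i\leftarrow a_i+\frac{\delta_i}{Tr}\quad(i\in I). \tag{9}$$

**Relaxation parameters:** *$\lambda\in[\varepsilon_1,2-\varepsilon_2]$ may be chosen anew at each step.*

**Control:** *Put $\Phi=\sum_{i\in I}N^{a_i/2}$ and $p_i=N^{a_i/2}/\Phi$. Choose the parallel step with probability $1/(2N+1)$, and the sequential step with index $i$ with probability $N(p_i+1/m)/(2N+1)$.*

**Stopping:** *A trial ends after $2T$ parallel steps. If then $s\ge T$ and $\max_ia_i\le3$, return $\bar x=u^0/s$. Otherwise the trial has failed: keep $z$, double $T$, and start a new trial.*

**Proposition 8** *Assume (i)–(iii), and put $K=d(x,D)^2/(\gamma r^2)$. Algorithm 7 stops almost surely. Its output satisfies*
$$\|\bar x-c\|\le\|x-c\|\quad(c\in D),\qquad d(\bar x,D_i(r))\le3r\quad(i\in I). \tag{10}$$
*The expected number of calls is at most $C_0(m+mK^{1/3}+K)$, where $C_0$ is an absolute constant. If (iv) holds as well, then*
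$$f_i(\bar x)\le4L_ir^{\beta_i}\quad(i\in I). \tag{11}$$

**Proof.** We establish four claims in turn.

Step 1: Any output has the stated properties.

Step 2: The corrections in parallel steps are small on average.

Step 3: Given the earlier history, a trial fails with probability at most $4K/T^3$.

Step 4: The algorithm stops, at the stated expected cost.

**Step 1.** By Lemma 6, the relations $u^i\in sD_i(r)$ hold throughout, so each use of Algorithm 5 is legitimate. By (7), the successive values of $z$ are Fejér-monotone with respect to $D$. The output is an average of such values, which gives the first part of (10).

From (9) we have $\|u^0-u^i\|\le Tra_i$. At termination the point $u^i/s\in D_i(r)$ therefore satisfies
$$\|\bar x-u^i/s\|\le Tra_i/s\le3r.$$
This is the second part of (10). Under (iv) it follows that $f_i(\bar x)\le L_ir^{\beta_i}+L_i(3r)^{\beta_i}$, which implies (11).

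**Step 2.** Sum (7) over all moves of $z$, taking for $c$ the projection of $x$ onto $D$. For every realization,
$$\sum_{\text{sequential steps}}\delta_i^2+\sum_{\text{rejected steps}}\max_{i\in I}\delta_i^2\le Kr^2, \tag{12}$$
where $i$ in the first sum is the index used in the step.

The history preceding a step determines $N$ and all the numbers $p_i$ and $\delta_i$, whether or not the $\delta_i$ are then computed. Conditionally on this history, the two random variables
$$\mathbf 1_{\{\text{parallel}\}}\sum_{i\in I}N\Big(p_i+\frac1m\Big)\delta_i^2\qquad\text{and}\qquad\sum_{i\in I}\mathbf 1_{\{\text{sequential with index }i\}}\,\delta_i^2$$
have the same expectation, by the definition of the control. The history also determines whether the step is executed and to which trial it belongs. We may thus sum these equalities, whose terms are nonnegative, over the whole run or over one trial.

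For the whole run, (12) and $N\ge m$ give
$$\mathbb E\sum_{\text{parallel steps}}\ \sum_{i\in I}\delta_i^2\le Kr^2. \tag{13}$$
For one trial, let $\mathbb E'$ denote expectation conditional on the history before that trial. Then
$$\mathbb E'\sum_{\text{parallel steps of the trial}}\ \sum_{i\in I}p_i\delta_i^2\le\frac{Kr^2}{N}. \tag{14}$$

**Step 3.** We may assume $T^3\ge K$, since the claim is trivial otherwise. By (12), at most $K/T^2\le T$ parallel steps are rejected. Hence $s\ge T$ at the end of the trial, and it remains to examine the $a_i$.

Put $b=\sqrt N$, so that $b\ge T$, $b^2\ge m$ and $b\ge\sqrt2$. In an accepted step, the increment $\tau_i=\delta_i/(Tr)$ belongs to $\{0\}\cup[1/T,1]$ by Lemma 6. For every $\tau$ in this set, the exponential series gives
$$b^\tau-1\le\tau\ln b+\tau^2b\le(T\ln b+b)\,\tau^2.$$
An accepted step therefore increases $\ln\Phi$ by
$$\ln\sum_{i\in I}p_ib^{\tau_i}\le\sum_{i\in I}p_i(b^{\tau_i}-1)\le\frac{T\ln b+b}{T^2r^2}\sum_{i\in I}p_i\delta_i^2.$$
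No other step changes $\Phi$, and initially $\Phi=m$. By (14), its final value satisfies
$$\mathbb E'\ln\frac\Phi m\le\frac{(T\ln b+b)K}{T^2b^2}\le(\ln b+1)\frac K{T^3}. \tag{15}$$
The variable $\ln(\Phi/m)$ is nonnegative. If some $a_i>3$, then $\Phi/m>b^3/m\ge b$. By Markov's inequality and (15), this has conditional probability at most $(1+1/\ln b)K/T^3\le4K/T^3$.

**Step 4.** Each parallel step is preceded on average by $2N$ sequential steps. So a trial, once started, ends almost surely, and the expected number of times it executes Algorithm 5 is
$$2T(2N+m)=6mT+4T^3.$$
Let $T_*$ be the least number in $\{1,2,4,\dots\}$ with $T_*^3\ge64K$. Then $T_*\le1+8K^{1/3}$. By Step 3, the trial with $T=2^lT_*$, $l\ge1$, is started with probability at most $16^{-l}$. Thus the algorithm stops almost surely, and the expected number of executions of Algorithm 5 is at most
$$\sum_{T=1,2,4,\dots,T_*}(6mT+4T^3)+\sum_{l\ge1}16^{-l}\big(6m\,2^lT_*+4\cdot8^lT_*^3\big)\le13mT_*+9T_*^3.$$
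Each execution makes one final call. By Lemma 6, (12) and (13), the expected total number of all other calls is at most $2K$. Adding the two bounds finishes the proof. ■

To obtain a convergent sequence we halve the tolerance repeatedly.

**Algorithm 9**

**Initialization:** *Choose any $x^0\in R^n$ and compute $r_0=h(x^0)$. If $r_0=0$, then $x^0\in D$ and we stop.*

**Iterative step:** *For $k\ge1$ put $r_k=2^{-k}r_0$, and let $x^k$ be the output of Algorithm 7 with $x=x^{k-1}$ and $r=r_k$.*

**Relaxation parameters and control:** *Those of Algorithm 7.*

**Theorem 10** *Assume (i)–(iii). Let $R=d(x^0,D)>0$ and $\chi_k=R/r_k$.*

*(a) Almost surely, Algorithm 9 generates a sequence that is Fejér-monotone with respect to $D$ and converges to a point of $D$.*

*(b) For all $k\ge0$ and $i\in I$ we have $d(x^k,D_i(r_k))\le3r_k$. The expected total number of calls made to obtain $x^k$ is at most*
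$$C\gamma^{-1}\big(m\chi_k^{2/3}+\chi_k^2\big), \tag{16}$$
*where $C$ is an absolute constant.*

*(c) If (iv) holds as well, then $f_i(x^k)\le4L_ir_k^{\beta_i}$ for all $k$ and $i$. In particular, if all $L_i=L$, all $\beta_i=\beta$ and $\chi=R(L/\epsilon)^{1/\beta}\ge1$, then (1) is reached with an expected $O(m\chi^{2/3}+\chi^2)$ calls. The implied constant depends only on $\beta$ and $\gamma$.*

**Proof.** (a) By Proposition 8, almost surely all iterates are defined and form a Fejér-monotone, hence bounded, sequence. Let $x^*$ be a cluster point. By (10), for each $i$ and $k\ge1$ there is a point within $3r_k$ of $x^k$ at which $f_i\le L_ir_k^{\beta_i}$. Since $r_k\to0$, continuity gives $x^*\in D$. The nonincreasing sequence $\{\|x^k-x^*\|\}$ has a subsequence tending to zero, so $x^k\to x^*$.

(b) The distance bound is (10) for $k\ge1$, and $x^0\in D_i(r_0)$. By (3), $\chi_0\ge1$. Fejér monotonicity gives $d(x^{j-1},D)\le R$, so Proposition 8 applies to the $j$-th iteration with $K\le\chi_j^2/\gamma$. The expected total cost is at most
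$$m+C_0\gamma^{-1}\sum_{j=1}^k\big(2m\chi_j^{2/3}+\chi_j^2\big).$$
As $\chi_j=2^{j-k}\chi_k$, this gives (16).

(c) The first assertion follows from (11) and the definition of $r_0$. Take the least $k$ with $4Lr_k^\beta\le\epsilon$. Either $k=0$ and only $m$ calls were made, or $\chi_k\le2\cdot4^{1/\beta}\chi$ and (16) applies. ■

The algorithm benefits from an error bound without knowing its parameters.

**Corollary 11** *Assume (i)–(iv), and let $R=d(x^0,D)>0$. Suppose that $d(x,D)\le\kappa\,h(x)^q$ on $B(x^0,2R)$, with $\kappa>0$ and $q\in(0,1]$. Put $A=\max_i4^{1/\beta_i}$ and $\kappa_k=\kappa r_k^{q-1}$. Then the limit $x^*$ of Algorithm 9 satisfies*
$$\|x^k-x^*\|\le2A\kappa r_k^q,$$
*and the $k$-th iteration takes an expected $O(m\kappa_k^{2/3}+\kappa_k^2)$ calls. The implied constant depends only on $A$ and $\gamma$.*

**Proof.** By Fejér monotonicity, $x^k\in B(x^0,2R)$ and $\|x^k-x^*\|\le2d(x^k,D)$. Theorem 10(c) gives $h(x^k)\le Ar_k$, whence $d(x^k,D)\le A\kappa r_k^q$. Consequently $d(x^{k-1},D)/r_k\le2A\kappa_k$. Also $\kappa_k\ge\kappa_0\ge R/r_0\ge1$. Now apply Proposition 8. ■

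For $q=1$ the error estimate is halved with an expected $O(m\kappa^{2/3}+\kappa^2)$ calls, whereas (5) leads to $O(m\kappa^2)$.

If a bound on the distance to a minimizer of $\max_if_i$ is available, consistency can be dropped. For convex Lipschitz functions, the next result removes the logarithmic factors from the bound of [1] for unconstrained minimization of the maximum.

**Corollary 12** *Let the $f_i$ satisfy (i) and the Hölder condition at every point, with common $L$ and $\beta$. Suppose that $F=\max_if_i$ attains its minimum $F^*$ over $R^n$ in $B(x^0,R)$, where $R$ is known. Let $\chi=R(L/\epsilon)^{1/\beta}>1$. Then $O(m\chi^{2/3}+\chi^2)$ calls suffice to find, with probability at least $3/4$, a point with $F\le F^*+\epsilon$. The implied constant depends only on $\beta$.*

**Proof.** Put $\Delta_j=(3/4)^jLR^\beta$, and let $J$ be the least index with $\Delta_J\le\epsilon$. We construct points $y^0,\dots,y^J$ with $F(y^j)-F^*\le\Delta_j$, starting from $y^0=x^0$.

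Given $y^j$, put $\ell=F(y^j)-\Delta_j/2$ and define $r$ by $4Lr^\beta=\Delta_j/4$. Make $J-j+2$ independent runs of Algorithm 7 on the functions $f_i-\ell$, each from $x^0$ and with $\lambda=1$. Abandon a run if a set (6) is empty, or if its number of calls would exceed twice the bound of Proposition 8 with $K=(R/r)^2$. Let $y^{j+1}$ minimize $F$ among $y^j$ and the outputs.

If $\ell<F^*$, then already $F(y^j)-F^*<\Delta_j/2$. If $\ell\ge F^*$, the system $f_i-\ell\le0$ has a solution in $B(x^0,R)$. By Markov's inequality and (11), each run then returns, with probability at least $1/2$, a point with
$$F\le\ell+\Delta_j/4\le F^*+\Delta_{j+1}.$$
The whole construction thus fails with probability at most $\sum_{j<J}2^{-(J-j+2)}\le1/4$.

At stage $j$ we have $1\le R/r\le16^{1/\beta}(3/4)^{J-1-j}\chi$. The geometric factor absorbs the $J-j+2$ repetitions, and summing over $j$ gives the stated cost. ■

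We close the section by comparing Algorithm 9 with existing methods. Like the algorithms of [5], it has user-chosen relaxation parameters, and each call is accompanied on average by a bounded number of vector operations, since the projection onto (6) has a closed form. Unlike them, it is randomized and stores $m+O(1)$ vectors. The absence of logarithms comes from (14), which bounds *squared* corrections. This permits weights with the large base $\sqrt N$, and that base absorbs the usual $\ln m$ term of a multiplicative weights analysis. Cutting plane methods have bounds that depend on $n$ and can be preferable when $n$ is small.

## 4 Lower bounds for randomized methods

A *randomized method* chooses each call, and finally an output, as a Borel function of a random seed and the previous answers. It may know $n,m,L,\beta,R$ and $\epsilon$, and may call the oracle anywhere in $R^n$.

Part (a) below adapts to our oracle the chains of Carmon et al. [3] and of Nemirovski and Yudin [15], with the random rotation argument of Woodworth and Srebro [18]. Part (b) shows that (iv) cannot be dropped from the complexity bound in Theorem 10(c).

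**Theorem 13** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$, $\beta\in(0,1]$ and $\chi=R(L/\epsilon)^{1/\beta}\ge16$, and let $n$ be sufficiently large in terms of $m$ and $\chi$.*

*(a) For every randomized method making at most $c_0(m\chi^{2/3}+\chi^2)$ calls, there are a system and an oracle for which the output violates (1) with probability at least $1/2$. The system satisfies (i)–(iv) with $L_i=L$, $\beta_i=\beta$ and $d(x^0,D)\le R$.*

*(b) If the system need only satisfy (i)–(iii), the same holds for methods making at most $c_0m\chi^2$ calls.*

**Proof.** By translation and scaling, take $x^0=0$, $R=L=1$ and $\epsilon=\chi^{-\beta}$. The argument has three steps.

Step 1: Construction of three random systems.

Step 2: With probability at least $5/6$, the oracle can be simulated by revealing one hidden vector at a time.

Step 3: With probability at least $2/3$, the simulation does not reveal the last vector.

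**Step 1.** We use the following three sets of parameters.

| | $T$ | $\mu$ | $\theta$ | $\sigma$ | $\alpha_1$ | $\alpha_j\ (j\ge2)$ | $\eta$ |
|---|---|---|---|---|---|---|---|
| A | $\lfloor(\chi/16)^{2/3}\rfloor$ | $m$ | $T^{-3/2}/2$ | $1$ | $(2T-1)\theta$ | $-\theta$ | $\theta/2$ |
| B | $\lfloor(\chi/16)^2\rfloor$ | $1$ | $T^{-1/2}/2$ | $0$ | $(2-1/T)\theta$ | $(2-j/T)\theta$ | $\theta/(2T)$ |
| C | $\lfloor(\chi/16)^2\rfloor$ | $m$ | $T^{-1/2}/2$ | $1/2$ | $\theta/2$ | $-2\eta$ | $2^{-T-3}\theta$ |

In each case $\theta\ge8/\chi$ and $\alpha_j\le1$. It suffices to defeat methods that make at most $Q:=\lfloor\mu T/16\rfloor$ calls. Part (a) then follows from whichever of A and B has the larger $Q$, and part (b) from C.

Fix a unit vector $v$. Let $e_1,\dots,e_T$ be a uniformly random orthonormal system in $v^\perp$. Independently, let $\iota_1,\dots,\iota_T$ be independent and uniform in $\{1,\dots,\mu\}$. Write $\xi_j=\langle e_j,x\rangle$ and $\xi_0=0$, and define
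$$\ell_j(x)=\alpha_j+\sigma\xi_{j-1}-\xi_j,\qquad g_i(x)=\max\big(\{0,\ 4(\|x\|-1)\}\cup\{\ell_j(x)\mid\iota_j=i\}\big). \tag{17}$$
We call $\ell_j$ the $j$-th *link*. Each $g_i$ is convex and $4$-Lipschitz. Where $g_i(x)>0$, let $\hat t_i(x)$ be the normalized gradient of the first maximal term in (17). Two properties hold in all three cases.

- (P1) If $\|x\|>2$, no link is maximal in (17). Indeed, $4(\|x\|-1)>1+\sqrt2\|x\|\ge\ell_j(x)$.
- (P2) If $1\le p\le T$ and $|\xi_j|<\eta$ for all $j\ge p$, then no link with $j>p$ is maximal. Indeed, $\ell_j(x)<0$ in cases A and C, and $\ell_j(x)<\ell_p(x)$ in case B.

We now define the $f_i$ so that a third property holds.

- (P3) If $\|x\|>2$ or $|\xi_T|<\eta$, then $x$ violates (1).

*Cases A and B.* Put $f_i=(g_i/4)^\beta$ and $t_i=\hat t_i$. Assumptions (i) and (iv) hold. A solution of norm at most $1$ is $\theta\sum_j(2T-j)e_j$ in case A, and $2\theta\sum_je_j$ in case B. We have $\sum_j\ell_j(x)=T\theta-\xi_T$ in case A, and $\ell_T(x)=\theta-\xi_T$ in case B. So $|\xi_T|<\eta$ implies $\max_ig_i(x)>\theta/2\ge4/\chi$. If $\|x\|>2$, then $g_i(x)>4$. This proves (P3).

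*Case C.* Let $\zeta$ be uniform in $[0,1/4]$ and independent of everything else, and put $c=\theta\sum_je_j+\zeta v$. Then $\|c\|\le3/4$ and $\ell_j(c)\le-\theta/2$, so all $g_i$ vanish on $B(c,\theta/4)$. With $\omega=2^{-Q}/96$, define
$$f_i(x)=\Big(\max\Big\{\frac\theta4\min\{1,g_i(x)/\eta\},\ \min\{\|x-c\|,\omega\}\Big\}\Big)^\beta. \tag{18}$$
These functions are continuous and quasiconvex, vanish only at $c$, and satisfy $0\le f_i(x)\le\|x-c\|^\beta$. Hence (i)–(iii) hold with $D=\{c\}$.

At $x\ne c$ the oracle returns $\hat t_i(x)$ if the first entry of the maximum in (18) is maximal. This satisfies (4), because $f_i(y)<f_i(x)$ then implies $g_i(y)<g_i(x)$. Otherwise, $f_i(y)<f_i(x)$ implies $\|y-c\|<\min\{\|x-c\|,\omega\}$. The oracle then returns $\operatorname{sgn}(\langle v,x\rangle-\zeta)\,v$ if $|\langle v,x\rangle-\zeta|\ge\omega$, and $(x-c)/\|x-c\|$ if not. Both choices satisfy (4).

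If all $\ell_j(x)\le\eta$, then $\xi_1+6\eta\ge\theta/2$ and $\xi_j+6\eta\ge(\xi_{j-1}+6\eta)/2$ for $j\ge2$. This gives $\xi_T\ge2^{-T}\theta-6\eta=2\eta$. Under either hypothesis of (P3), therefore, some $g_i(x)>\eta$, and $f_i(x)\ge(\theta/4)^\beta>\epsilon$.

**Step 2.** Run the method against a simulated oracle, which keeps a counter $p$, initially $1$. On a call $(i,y)$, it first increases $p$ by one if $p\le T$ and $i=\iota_p$; we say that this link has been *revealed*. It then answers as the true oracle would if only the revealed links were present in (17). In case C it also replaces the second entry of (18) by $\omega$, and returns $\operatorname{sgn}(\langle v,y\rangle-\zeta)\,v$, with $\operatorname{sgn}0=1$, whenever the first entry is not maximal.

Let $G$ be the event that the simulated run has the following two properties.

1. Every point $y$ with $\|y\|\le2$ that is called or output satisfies $|\langle e_j,y\rangle|<\eta$ for all $j\ge p$, where $p$ is the counter when $y$ is chosen.
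2. In case C, every called point satisfies $|\langle v,y\rangle-\zeta|\ge\omega$.

By (P1), (P2) and induction on the calls, the simulated and true runs coincide on $G$.

Fix the seed, $\zeta$ and all $\iota_j$. The event that the counter equals $p$ at a given moment, and on this event the point $y$ chosen next, are determined by $e_1,\dots,e_{p-1}$. Given these vectors, each $e_j$ with $j\ge p$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, the first property fails with probability at most
$$\frac{4(Q+1)T}{\eta^2(n-T)},$$
which is at most $1/12$ for large $n$.

Next fix everything except $\zeta$. The simulated run depends on $\zeta$ only through one sign per call. All called points thus belong to a set of at most $2^Q$ points that does not depend on $\zeta$. The second property fails with probability at most $2^Q\cdot8\omega=1/12$. Hence $\Pr(G)\ge5/6$.

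**Step 3.** Call link $j$ *quick* if it is revealed within the first $\mu/4$ calls made while the counter equals $j$. Fix the seed, $\zeta$, all the vectors and $\iota_1,\dots,\iota_{j-1}$. Until link $j$ is revealed, the simulated answers do not depend on $\iota_j,\dots,\iota_T$, so the called indices follow a fixed sequence. Since $\iota_j$ is uniform, link $j$ is quick with probability at most $1/4$.

If all links are revealed within $Q\le\mu T/16$ calls, then at least $3T/4$ of them are quick. By Markov's inequality this has probability at most $1/3$.

With probability at least $5/6-1/3=1/2$, therefore, $G$ occurs and link $T$ is not revealed. By (P3), the output of the true run then violates (1). Averaging over the random system yields a fixed system with the same failure bound. ■

A method that always achieves (1) can be stopped after three times its worst-case expected number of calls, and it then fails with probability at most $1/3$. So the bounds of Theorem 13 apply to expected costs as well. For fixed $\beta$, $\chi\ge16$ and unrestricted dimension, the randomized complexity of (1) is consequently $\Theta(m\chi^{2/3}+\chi^2)$ under (i)–(iv), attained by Algorithm 9. Under (i)–(iii) alone it is $\Theta(m\chi^2)$, attained by the most violated constraint method of [5].
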